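\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dz}{dz}

\title{Passive Stiffness Limits of Series Damped Elastic\\ Actuation with Finite Encoder Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact measurements, series damped elastic actuation (SDEA) can passively render springs that are stiffer than its physical spring $K_f$. We prove that, in the absence of dry friction, this advantage is lost at every finite encoder resolution. Consider any causal controller whose effort is bounded on bounded workspaces and whose only sensors are encoders on the motor, the spring deflection, and the end-effector. If it is passive, its worst static force error in rendering a stiffness $k>K_f$ on $[-L,L]$ is at least $(k-K_f)L$. This is the error of a locked motor, and it does not depend on the resolution or on the viscous damping. We then determine what Coulomb friction $c$ at the end-effector restores. When the controller reads only an end-effector encoder of step $\Delta$, the supremum of the stiffness that SDEA can passively render with bounded error is exactly $K_0+4c/\Delta$, where $K_0<K_f$ is the static stiffness with no command. Every stiffness from $K_0$ up to, but excluding, this limit is delivered by an explicit two-port passive design with a sufficiently fast filter. For springs on rigid sampled devices with viscous damping, the limit under fast sampling is $4c/\Delta$, twice the classical quantization bound for the standard control law.
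\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robot} that touches people is commonly required to be passive, so that it cannot act as an unlimited source of energy~\cite{ColgateHogan}. For series elastic actuation (SEA)~\cite{Pratt}, this requirement caps the virtual stiffness at the stiffness $K_f$ of the physical spring~\cite{Vallery,Kenanoglu23}. A damper in parallel with the spring, which yields series damped elastic actuation (SDEA), lifts the cap. Mengilli \emph{et al.}~\cite{Mengilli} have characterized two-port passivity of SDEA under velocity-sourced impedance control (VSIC), and have obtained virtual couplers stiffer than $K_f$. They leave other controllers and couplers for future study.

Their analysis takes the measured signals to be exact, on the grounds that high-resolution encoders are available. We ask how far its stiffness bounds can be improved by other controllers and couplers when the resolution is high but finite. With exact measurements, any stiffness can be reached. With encoders, any excess over $K_f$ must be paid for by dry friction, which the linear model omits.

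\smallskip
\emph{Contributions:} Our impossibility results cover all causal controllers that read only encoders and use bounded effort on bounded workspaces. They may be nonlinear and time-varying, and may act without sampling or delay.
\begin{itemize}
\item Without dry friction, no such controller passively renders a stiffness above $K_f$ with a smaller worst-case static error than a locked motor. This holds even if the motor, the deflection, and the end-effector all carry encoders (Theorem~\ref{thm:nofriction}).
\item With the same sensors, exceeding $K_f$ with bounded error requires end-effector friction at least proportional to the finest encoder step (Theorem~\ref{thm:allfriction}).
\item With an end-effector encoder alone, we find the exact stiffness limit of SDEA and approach it with a two-port passive design (Theorems~\ref{thm:single} and~\ref{thm:design}, Corollary~\ref{cor:exact}).
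\item For springs on rigid devices with viscous damping and fast sampling, the bound $2c/\Delta$ of~\cite{Abbott,Diolaiti} can be improved by any factor below two, and by no factor above two (Corollary~\ref{cor:rigid}).
\end{itemize}

\smallskip
\emph{Outline:} Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim} and~\ref{sec:system} give the definitions and the model. Section~\ref{sec:limits} states the limits, and Section~\ref{sec:design} the matching design. Sections~\ref{sec:numerical}--\ref{sec:conclusion} evaluate and discuss the results. Proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Stiffness Bounds for SEA and SDEA}

Vallery \emph{et al.}~\cite{Vallery} have shown that SEA under VSIC cannot passively exceed $K_f$, and Tosun and Patoglu~\cite{Tosun} have found the exact passivity conditions for that architecture. Haninger \emph{et al.}~\cite{Haninger} have relaxed the bound by including the damping of the load. Mengilli \emph{et al.}~\cite{Mengilli} have proved that their two-port architecture needs viscous damping in both the physical filter and the coupler.

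The closest controller-independent result is due to Kenanoglu and Patoglu~\cite{Kenanoglu23}. They have extended the bound for undamped SEA to causal controllers, and have shown that linear controllers for SDEA exceed it. They have later shown that the inherent damping of the spring suffices for this purpose~\cite{Kenanoglu25}. These analyses use unquantized signals. Theorem~\ref{thm:nofriction} shows that, with quantized signals, the bound $K_f$ holds for every amount of viscous damping.

\subsection{Quantization in Haptic Rendering}

Abbott and Okamura~\cite{Abbott} and Diolaiti \emph{et al.}~\cite{Diolaiti} have studied a rigid device with viscous damping $b$, Coulomb friction $c$, sampling period $T_s$, and encoder step $\Delta$. For a force proportional to the encoder reading, they obtain the bound $k\le\min\{2b/T_s,\,2c/\Delta\}$. The insight that dry friction absorbs the energy generated by quantization is theirs.

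That bound concerns one control law. A controller with memory can learn much more from a quantizer than its current reading~\cite{Delchamps}, and can adapt to an observed energy balance~\cite{HannafordRyu}. To our knowledge, the limit over all controllers has not been determined, for rigid or for elastic devices.

\subsection{Origins of the Techniques}

Our proofs use the required supply of Willems~\cite{Willems}. Touching a value function with parabolas is a standard device of optimal control~\cite{Cannarsa}. Our design uses a virtual coupler~\cite{Colgate95,Adams} and a discrete form of the backlash operator~\cite{KP}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Passivity and Stiffness Rendering}

A \emph{motion} is a locally Lipschitz end-effector position $x:[0,\infty)\to\mathbb R$ with $x(0)=0$. A \emph{run} of a controlled device is a motion together with a response of the device, which includes the force $F$ that the actuator opposes to the end-effector. The end-effector has viscous damping $B_h\ge0$ and Coulomb friction $c\ge0$ with respect to ground. The work done by the operator is
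\begin{equation}\label{eq:work}
W(t)=\int_0^t\big(F\dot x+B_h\dot x^2+c|\dot x|\big)\,dt'.
\end{equation}

\begin{definition}\label{def:render}
The device is \emph{passive on $[-L,L]$} if $W(t)$ has a finite lower bound that is common to all $t$ and all runs with $|x|\le L$.

It \emph{renders $k$ on $[-L,L]$ with error $E$} if every such run in which $x$ is eventually equal to a constant $X$ satisfies
\begin{equation}\label{eq:render}
\limsup_{t\to\infty}F\ge kX-E,\qquad \liminf_{t\to\infty}F\le kX+E.
\end{equation}
It \emph{passively renders $k$} if, for one finite $E$, both properties hold for every $L>0$.
\end{definition}

These requirements are weak, which strengthens the impossibility results. They allow any finite energy reserve, any settling time, and limit cycles. Our designs satisfy $W\ge0$, and their forces converge.

Suppose that a virtual environment (VE) with position $x_e$ receives the force $F_e$ at a second port. The system is \emph{two-port passive} if $W(t)\ge\int_0^tF_e\dot x_e\,dt'$ always holds. The rigid termination $x_e\equiv0$ then gives a passive device, whose stiffness is the coupler stiffness.

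\subsection{Gentle Motions and Required Supply}

Fix $L>0$ and arbitrary bounds $\bar v,\bar a>0$. Let $\psi(\xi)=3\xi^2-2\xi^3$. A \emph{move} of size $h$ and duration $T$ is a segment
\[
x(t)=X+h\,\psi\big((t-t_0)/T\big),\qquad t_0\le t\le t_0+T,
\]
where
\begin{equation}\label{eq:Th}
T\ge T(h):=\max\big\{3|h|/(2\bar v),\ \sqrt{6|h|/\bar a}\big\}.
\end{equation}
A move is monotone, begins and ends with zero velocity, and satisfies $|\dot x|\le\bar v$ and $|\ddot x|\le\bar a$. A \emph{rest} is a segment on which $x$ is constant. No work is done during a rest.

A \emph{history} is a finite initial part of a run whose motion consists of finitely many moves and rests in $[-L,L]$. The \emph{required supply} is
\begin{equation}\label{eq:V}
V(X)=\inf\{\text{work of a history that ends at }X\}.
\end{equation}

\section{System Description}\label{sec:system}

\subsection{SDEA Plant}

Let $\theta$ be the motor position and $d=x-\theta$ the deflection. The plant starts from $\theta=\dot\theta=0$ and obeys
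\begin{align}
F&=K_fd+B_f\dot d,\label{eq:filter}\\
M\ddot\theta+(B+P_m)\dot\theta+I_m\theta&=u+F,\label{eq:motor}
\end{align}
with $K_f,M,B>0$ and $B_f,P_m,I_m\ge0$.

For $P_m=I_m=0$, the command $u$ is the motor force, and all feedback loops belong to the controller. Positive $P_m$ and $I_m$ describe the inner PI velocity loop of VSIC, which we allow to operate on exact signals. In that case $u$ collects the reference and feed-forward terms.

Define
\begin{gather*}
N_f=B_fs+K_f,\qquad N_m=Ms^2+(B+P_m)s+I_m,\\
D=N_f+N_m,\qquad \mu=\frac{K_f}{K_f+I_m},\\
K_0=(1-\mu)K_f,\qquad B_0=\frac{B_f(B+P_m)}{B_f+B+P_m}.
\end{gather*}
The polynomial $D$ is Hurwitz, and
\begin{equation}\label{eq:tf}
\theta=\frac{u+N_fx}{D},\qquad F=\frac{N_f\,(N_mx-u)}{D}.
\end{equation}
Thus $K_0<K_f$ is the static stiffness for $u=0$. Writing $F\dot x=F\dot d+F\dot\theta$ gives the energy balance
\begin{multline}\label{eq:energy}
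\int_0^tF\dot x=\tfrac12\big(K_fd^2+I_m\theta^2+M\dot\theta^2\big)\\
+\int_0^t\big(B_f\dot d^{\,2}+(B+P_m)\dot\theta^2-u\dot\theta\big).
\end{multline}
Since $x=d+\theta$, it follows that the force $F^0$ obtained with $u=0$ satisfies
\begin{equation}\label{eq:open}
\int_0^tF^0\dot x\ \ge\ \tfrac12K_0x(t)^2+B_0\int_0^t\dot x^2.
\end{equation}

\subsection{Encoders and Controllers}

An encoder of step $\Delta$ on a coordinate $y$ reports $\lfloor y/\Delta\rfloor$. The multiples of $\Delta$ are its \emph{edges}. Each of $x$, $\theta$, and $d$ may carry an encoder with its own step. A \emph{cell} is a connected component of the set of points $(x,\theta)$ at which no encoded coordinate is on an edge.

We identify a controller with its set of runs $(x,u)$, where $u$ is measurable and locally bounded. This avoids assumptions on its internal structure or on uniqueness of solutions.

\begin{definition}\label{def:adm}
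A controller is \emph{admissible} if the following conditions hold.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{Causality.} Every motion has a run. If $(x,u)$ is a run and the motion $x'$ equals $x$ on $[0,t_0]$, then there is a run $(x',u')$ with $u'=u$ on $[0,t_0]$.
\item \emph{Bounded effort.} For each $L$, the command $u$ is bounded uniformly over the runs with $|x|\le L$.
\item \emph{Finite resolution.} In the setting of (C1), let $\theta'$ be the response of the plant to $(x',u)$. If $(x,\theta)$ and $(x',\theta')$ stay in one common cell during $[t_0,t_1]$, then there is a run $(x',u')$ with $u'=u$ on $[0,t_1]$.
\end{enumerate}
\end{definition}

Condition (C3) says that the controller cannot react to a change that leaves all its readings unchanged. Condition (C2) holds for any saturated command. It also holds for any stable proper linear filter of the end-effector reading.

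\subsection{Simplifying Assumptions}

\begin{itemize}
\item The only nonlinearity of the mechanism is the friction term in~\eqref{eq:work}.
\item The end-effector mass is omitted. Its kinetic energy is non-negative and vanishes at the end of every history, so it affects neither the limits nor the design.
\item The controller may know the plant exactly, and may time its encoder transitions exactly.
\end{itemize}

\section{Passivity Limits of SDEA with Encoders}\label{sec:limits}

In the next three lemmas, an admissible controller is passive on $[-L,L]$ and renders $k$ there with error $E$. The first lemma uses the fact that the motor cannot change the force instantly.

\begin{lemma}\label{lem:short}
The function $V$ is finite and Lipschitz. Moreover, there is a function $\rho$, with $\rho(h)\to0$ as $h\to0$, such that every history ending at $X$ with work $W$ and force $F$ satisfies
\begin{equation}\label{eq:short}
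V(X+h)\le W+Fh+\big(c+\rho(h)\big)|h|
\end{equation}
whenever $|X+h|\le L$.
\end{lemma}

We now compare $V$ with the energy of a preloaded spring of stiffness $\kappa\ge0$. For
\begin{equation}\label{eq:Lambda}
|\lambda|<\Lambda:=(k-\kappa)L-E-c,
\end{equation}
choose a minimizer $X_\lambda$ of $V(X)-\frac12\kappa X^2-\lambda X$ on $[-L,L]$. Put
\[
F_\lambda=\kappa X_\lambda+\lambda,\qquad d_\lambda=F_\lambda/K_f,\qquad \theta_\lambda=X_\lambda-d_\lambda.
\]
Minimality means that, for $|X_\lambda+h|\le L$,
\begin{equation}\label{eq:touch}
V(X_\lambda+h)\ge V(X_\lambda)+F_\lambda h+\tfrac12\kappa h^2.
\end{equation}

A \emph{minimizing sequence} is a sequence of runs in which the $n$th run is a history followed by an unending rest, and the final positions and works satisfy $X_n\to X_\lambda$ and $W_n\to V(X_\lambda)$. By continuity of $V$ and (C1), one exists for every choice of $X_n\to X_\lambda$ in $[-L,L]$. Let $F_n(t)$ be the force during the final rest. The second lemma shows that the controller has almost no freedom on these runs.

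\begin{lemma}\label{lem:pin}
The point $X_\lambda$ lies in $(-L,L)$ and is non-decreasing in $\lambda$. Every minimizing sequence satisfies
\begin{equation}\label{eq:pin}
\limsup_{n\to\infty}\ \sup_t|F_n(t)-F_\lambda|\le c.
\end{equation}
\end{lemma}

In particular, the controller cannot shake the motor to search for distant edges. The operator can therefore make a move that no encoder detects.

\begin{lemma}\label{lem:blind}
Let $J\subset[-L,L]$ be a closed interval of length $\ell>0$ that contains $X_\lambda$. Suppose that, for those encoders that are present,
\begin{enumerate}[label=(\alph*)]
\item no end-effector edge lies in the interior of $J$,
\item every motor edge is farther than $c/K_f+\mu\ell$ from $\theta_\lambda$,
\item every deflection edge is farther than $c/K_f+(1-\mu)\ell$ from $d_\lambda$.
\end{enumerate}
Then $(\kappa-K_0)\,\ell\le4c$.
\end{lemma}

Lemmas~\ref{lem:short}--\ref{lem:blind} yield the following three limits.

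\begin{theorem}\label{thm:nofriction}
Let $c=0$ and $k>K_f$, and let any of the three encoders be present, with any steps. If an admissible controller is passive on $[-L,L]$ and renders $k$ there with error $E$, then
\begin{equation}\label{eq:main}
E\ge(k-K_f)L.
\end{equation}
Hence no admissible controller passively renders $k$. If the motor has an encoder, equality in~\eqref{eq:main} is attained by an ideal relay that holds the motor at $\theta=0$.
\end{theorem}

\begin{theorem}\label{thm:allfriction}
Let any of the three encoders be present, each with step at least $\Delta$. If an admissible controller passively renders $k>K_f$, then
\begin{equation}\label{eq:allfriction}
c\ge\frac{K_f\Delta}{32}\Big(1-\frac{K_f}{k}\Big)^2.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:single}
Let the only encoder be on the end-effector, with step $\Delta$, and let $L$ be a multiple of $\Delta$. If an admissible controller is passive on $[-L,L]$ and renders $k$ there with error $E$, then
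\begin{equation}\label{eq:single}
E\ge\Big(k-K_0-\frac{4c}{\Delta}\Big)L-c.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:exact}
Finite resolution is essential to these limits. Let $B_f>0$, $c=0$, and $\gamma=k-K_0>0$. If $x$ is measured exactly, take
\[
u=-\frac{D}{N_f}H\gamma x,\qquad H=\frac1{\tau s+1},\qquad 0<\tau\le\frac{B_0}{\gamma}.
\]
This filter is stable and proper, so (C1) and (C2) hold. By~\eqref{eq:tf}, $F=F^0+\gamma x-\gamma\tau H\dot x$. Since $H$ has unit $L^2$ gain, \eqref{eq:open} gives $W\ge kx^2/2$, and the static error is zero. For $k>K_f$, the least error thus jumps from $0$ with exact sensing to at least $(k-K_f)L$ with any encoders.
\end{remark}

\begin{remark}
The proofs of the three bounds use passivity only along histories. The bounds therefore remain valid if passivity is required only for motions below any prescribed positive speed and acceleration.
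\end{remark}

\begin{remark}
The theorems bound the coupler stiffness of every two-port passive design whose rigid termination is an admissible controller. This includes nonlinear couplers and time-domain passivity controllers that satisfy Definition~\ref{def:adm}.
\end{remark}

\section{A Two-Port Passive Design That Approaches the Limit}\label{sec:design}

In this section, the only encoder is on the end-effector, and its step is $\Delta$.

\subsection{The Quarter-Count Estimate}

Let $\hat x=\Delta(\lfloor x/\Delta\rfloor+\frac12)$ be the midpoint of the current count. Let $z$ be the multiple of $\Delta$ that starts at $0$ and changes by $\pm\Delta$ only when this is needed to maintain
\[
z-\Delta\le x<z+\Delta.
\]
Thus $z$ records the edge crossed most recently, and it is a causal function of the readings. Put $\sigma=1$ if $x\ge z$ and $\sigma=-1$ otherwise. Define
\begin{equation}\label{eq:quarter}
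\tilde x=\frac{z+\hat x}{2}=z+\frac{\sigma\Delta}{4}.
\end{equation}
This estimate lies a quarter of a count beyond the last edge, and $|\tilde x-x|\le3\Delta/4$. All signals are taken to be zero for $t<0$.

\begin{lemma}\label{lem:quarter}
Let $0<\eta\le\Delta$, and let $a(t)\in[0,\tau]$ be a measurable delay. For every motion and every $T>0$, with norms taken on $[0,T]$,
\begin{multline}\label{eq:qlemma}
\int_0^T\tilde x\big(t-a(t)\big)\,\dot x(t)\,dt\ \ge\ \frac{x(T)^2}{2}\\
-\frac{\Delta+6\eta}{4}\,\|\dot x\|_1-\tau\Big(1+\frac{3\Delta}{2\eta}\Big)\|\dot x\|_2^2.
\end{multline}
The same bound holds with $H\tilde x$ in place of the delayed estimate, where $H=1/(\tau s+1)$.
\end{lemma}

\subsection{Controller and Virtual Coupler}

Let $B_f>0$, $\gamma=k-K_0\ge0$, and $b_v>0$. The controller is the stable proper filter
\begin{equation}\label{eq:controller}
u=-\frac{D(s)}{(B_fs+K_f)(\tau s+1)}\,\big(\gamma\tilde x-kx_e\big).
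\end{equation}
As in~\cite{Mengilli}, the coupler accepts $F_e$ and returns $\dot x_e$. It is given by
\begin{equation}\label{eq:coupler}
b_v\dot x_e=\dz\big(k(\hat x-x_e)-F_e\big),\qquad x_e(0)=0,
\end{equation}
where $\dz(y)=\sgn(y)\max\{|y|-k\Delta/2,\,0\}$. This dead zone acts as virtual dry friction. It is Lipschitz, so~\eqref{eq:coupler} has a unique solution.

\begin{theorem}\label{thm:design}
Let $B_f>0$. Suppose that $\eta\in(0,\Delta]$ and $\tau>0$ satisfy
\begin{equation}\label{eq:conditions}
\gamma(\Delta+6\eta)\le4c,\qquad
\gamma\tau\Big(1+\frac{3\Delta}{2\eta}\Big)+\frac{k^2\tau^2}{4b_v}\le B_0.
\end{equation}
Then SDEA under~\eqref{eq:controller}--\eqref{eq:coupler} is two-port passive. Specifically, for every motion and every locally square-integrable $F_e$,
\begin{equation}\label{eq:twoport}
W(t)-\int_0^tF_e\dot x_e\ \ge\ \frac k2\big(x(t)-x_e(t)\big)^2.
\end{equation}
If $x$ and $x_e$ are eventually constant, then $F$ converges to a value within $3c$ of $k(x-x_e)$, and $|F_e-k(x-x_e)|\le k\Delta$ for almost all large $t$.
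\end{theorem}

\begin{corollary}\label{cor:exact}
Let $B_f>0$, and let the only encoder be on the end-effector. The supremum of the stiffness values that admissible controllers passively render is
\begin{equation}\label{eq:kstar}
k^*=K_0+\frac{4c}{\Delta}.
\end{equation}
Every $k\in[K_0,k^*)$ is the coupler stiffness of a two-port passive design.
\end{corollary}

\subsection{Rigid Sampled Devices}

Consider now the rigid model of~\cite{Abbott,Diolaiti}. The work is still~\eqref{eq:work}, with $B_h>0$. The controller sets $F$ directly, and holds it on $[jT_s,(j+1)T_s)$ at a value computed from $q_0,\dots,q_j$, where $q_j=\Delta\lfloor x(jT_s)/\Delta\rfloor$. The sampled form of~\eqref{eq:quarter}, with $z_{-1}=0$, is
\begin{equation}\label{eq:sampled}
\begin{aligned}
z_j&=\min\{\max\{z_{j-1},q_j\},\,q_j+\Delta\},\\
F&=k\,(z_j+q_j+\Delta/2)/2.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:rigid}
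For the rigid sampled device, the following hold.
\begin{enumerate}[label=(\alph*)]
\item No controller whose force is bounded on bounded workspaces passively renders $k>4c/\Delta$.
\item The law~\eqref{eq:sampled} passively renders $k>0$, with $W\ge kx^2/2$, if for some $\eta\in(0,\Delta]$
\[
k(\Delta+6\eta)\le4c,\qquad kT_s\Big(1+\frac{3\Delta}{2\eta}\Big)\le B_h.
\]
Thus every positive $k<4c/\Delta$ is reached when $T_s$ is small enough.
\end{enumerate}
\end{corollary}

\section{Numerical Evaluations}\label{sec:numerical}

For $K_f=362$ and $I_m=100$~N$\cdot$m/rad, the stiffest two-port passive coupler reported in~\cite{Mengilli} has $k=415.5$~N$\cdot$m/rad. Without dry friction, Theorem~\ref{thm:nofriction} shows that any passive admissible implementation has a worst static error of at least $5.35$~N$\cdot$m on a range of $\pm0.1$~rad, for every encoder resolution.

Suppose instead that the inner loop is exact and that the controller reads only a 16-bit end-effector encoder. Then $K_0\approx78.4$~N$\cdot$m/rad and $\Delta=2\pi/2^{16}$. By Corollary~\ref{cor:exact}, the friction threshold for this stiffness is
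\[
(k-K_0)\Delta/4\approx8.1\ \text{mN}{\cdot}\text{m}.
\]
The threshold is small. Our results are therefore compatible with the experiments in~\cite{Kenanoglu23}, in which physical devices exceed $K_f$.

\section{Discussion}\label{sec:discussion}

\subsection{The Necessity of Dry Friction}

With exact sensing, a slow motion causes a slow change of force. The energy generated by the lag of the motor is then quadratic in velocity, and a viscous damper can absorb it. With encoders, the controller must respond to each new count by a finite amount, however slowly the count is crossed. The viscous loss over a count vanishes with the speed, whereas the Coulomb loss does not.

\subsection{The Origin of the Constant Four}

Consider the rigid device. When the operator recrosses one edge repeatedly, friction can absorb a force jump of at most $2c$. The standard law jumps by $k\Delta$, which gives $2c/\Delta$. It leaves unused the friction loss incurred in crossing a whole count. The quarter-count estimate halves the jump, and spends that loss on an average position lag of $\Delta/4$. Both effects reach their limits at $k\Delta=4c$.

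\subsection{Scope of the Results}

Our results do not contradict the conditions of~\cite{Mengilli}, which concern a linear model with exact signals. Loss of passivity means that unlimited energy can be extracted over unlimited time. We do not claim a rate of extraction or a divergent oscillation. Sensors that measure force or velocity directly are not covered. The second condition in~\eqref{eq:conditions} is only sufficient, and it demands $\tau\to0$ as $k\to k^*$. We also do not claim that~\eqref{eq:allfriction} is sharp.

\section{Conclusion}\label{sec:conclusion}

For controllers with encoder feedback and bounded effort, viscous damping alone does not lift the physical stiffness bound of series elastic actuation. With end-effector friction and an end-effector encoder alone, the limit of SDEA is $K_0+4c/\Delta$, and requiring two-port passivity does not lower it. The exact friction threshold for several encoders, and the best stiffness at a given sampling period, remain open.

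\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:short}]
By (C1), every history can be prolonged by a move within $[-L,L]$ or by an unending rest. Hence passivity and (C2) apply to histories, and every $X\in[-L,L]$ is the end of some history. Therefore $V$ is finite.

The signals $x$, $\dot x$, $\ddot x$, and $u$ are bounded uniformly over all histories. The transfer functions $1/D$, $s/D$, $N_f/D$, and $sN_f/D$ are stable and proper, so $\theta$ and $\dot\theta$ are uniformly bounded by~\eqref{eq:tf}. Then~\eqref{eq:filter} bounds $F$, \eqref{eq:motor} bounds $\ddot\theta$, and the derivative of~\eqref{eq:filter} bounds $\dot F$. Since $\dot x$ and $\dot\theta$ are Lipschitz, so is $F$. Let $A_0$ and $A_1$ bound $|F|$ and $|\dot F|$.

A move of size $h$ costs at most $(A_0+B_h\bar v+c)|h|$, so $V$ is Lipschitz. If its duration is $T(h)$, the force stays within $A_1T(h)$ of its initial value, and the speed is at most $3|h|/(2T(h))$. This proves~\eqref{eq:short} with
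\[
\rho(h)=A_1T(h)+\frac{3B_h|h|}{2T(h)},
\]
which tends to zero by~\eqref{eq:Th}.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:pin}]
Suppose that $X_\lambda>-L$, and fix $h>0$ with $X_\lambda-h>-L$. The $n$th run, stopped at any time $t$ of its final rest, is a history with work $W_n$. For large $n$, \eqref{eq:short} therefore gives
\[
h\sup_tF_n(t)\le W_n-V(X_n-h)+\big(c+\rho(-h)\big)h.
\]
The difference $W_n-V(X_n-h)$ tends to $V(X_\lambda)-V(X_\lambda-h)$, which is at most $F_\lambda h$ by~\eqref{eq:touch}. Letting $n\to\infty$ and then $h\to0$ yields
\begin{equation}\label{eq:up}
\limsup_n\ \sup_tF_n(t)\le F_\lambda+c.
\end{equation}
If $X_\lambda<L$, a move in the other direction gives
\begin{equation}\label{eq:down}
\liminf_n\ \inf_tF_n(t)\ge F_\lambda-c.
\end{equation}

If $X_\lambda=L$, take a minimizing sequence with $X_n=L$. By~\eqref{eq:Lambda}, $F_\lambda+c<kL-E$, so~\eqref{eq:up} contradicts~\eqref{eq:render}. In the same way, \eqref{eq:down} excludes $X_\lambda=-L$. Thus both inequalities hold, which is~\eqref{eq:pin}.

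Finally, adding the inequalities that express minimality of $X_\lambda$ and of $X_{\lambda'}$ gives $(\lambda'-\lambda)(X_{\lambda'}-X_\lambda)\ge0$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:blind}]
Take a minimizing sequence with each $X_n$ in the interior of $J$. Below, $o(1)$ refers to $n\to\infty$. During the final rest, $B_f\dot d+K_fd=F_n$ and $\theta=X_n-d$. By~\eqref{eq:pin}, there is a time $t_n$ in this rest such that, for all $t\ge t_n$,
\begin{equation}\label{eq:near}
\max\{|d-d_\lambda|,\,|\theta-\theta_\lambda|\}\le c/K_f+o(1).
\end{equation}
Choose durations $T_n\to\infty$, and put
\[
\bar F_n=\int_0^1F_n(t_n+T_n\xi)\,\psi'(\xi)\,d\xi.
\]
This is an average of $F_n$. After passing to a subsequence, $\bar F_n\to F_\lambda+e$ with $|e|\le c$.

Fix $h$ with $X_\lambda+h$ in the interior of $J$. On $[t_n,t_n+T_n]$, replace the rest by a move to $X_\lambda+h$, and keep the command $u$ unchanged. The move has size $h_n\to h$, and satisfies~\eqref{eq:Th} for large $n$. Let $\delta x$, $\delta\theta$, $\delta d$, and $\delta F$ be the resulting changes in the plant signals. They obey~\eqref{eq:tf} with $u=0$ and zero state at $t_n$.

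Both $(N_f/D-\mu)/s$ and $(N_fN_m/D-K_0)/s$ are stable and proper, and the speed of the move is $O(1/T_n)$. Hence, uniformly during the move,
\begin{gather*}
\delta\theta=\mu\,\delta x+o(1),\qquad \delta d=(1-\mu)\,\delta x+o(1),\\
\delta F=K_0\,\delta x+o(1).
\end{gather*}
We have $|\delta x|\le\ell$. Since the edges are discrete, (b) and (c) hold with a positive margin. Together with (a) and~\eqref{eq:near}, this shows that neither the original nor the modified trajectory meets an edge on $[t_n,t_n+T_n]$, for large $n$. They start at the same point, so they stay in a common cell.

By (C3), the modified trajectory is a history. Its work is
\[
W_n+\bar F_nh_n+\tfrac12K_0h_n^2+c|h_n|+o(1),
\]
where the term in $B_h$ is $O(1/T_n)$. Passing to the limit gives
\[
V(X_\lambda+h)\le V(X_\lambda)+(F_\lambda+e)h+\tfrac12K_0h^2+c|h|.
\]
Comparison with~\eqref{eq:touch} yields $\frac12(\kappa-K_0)h^2\le eh+c|h|$. The number $e$ does not depend on $h$, and the inequality extends to the endpoints of $J$ by continuity.

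Write $J=[X_\lambda-h_-,\,X_\lambda+h_+]$. Then
\[
\tfrac12(\kappa-K_0)h_+\le c+e,\qquad \tfrac12(\kappa-K_0)h_-\le c-e.
\]
If $h_+$ or $h_-$ is zero, the corresponding inequality follows from $|e|\le c$. Adding the two inequalities proves the lemma.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:nofriction}]
Suppose that $E<(k-K_f)L$, and take $\kappa=K_f$. Then $\Lambda>0$, and
\[
\theta_\lambda=-\lambda/K_f,\qquad d_\lambda=X_\lambda+\lambda/K_f.
\]
By Lemma~\ref{lem:pin}, both are strictly monotone in $\lambda$. Each edge is therefore met by at most one $\lambda$. Choose $\lambda\in(-\Lambda,\Lambda)$ such that $\theta_\lambda$ is not a motor edge and $d_\lambda$ is not a deflection edge. For small $\ell>0$, the interval $J=[X_\lambda,X_\lambda+\ell]$ satisfies the hypotheses of Lemma~\ref{lem:blind}. Hence $(K_f-K_0)\ell\le0$, which contradicts $K_0<K_f$.

For equality, fix $U>K_fL$. Let $u=-U\sgn\theta$ for $\theta\ne0$, and allow any $u\in[-U,U]$ at $\theta=0$. Take as runs all solutions of the resulting differential inclusion. It is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. Solutions therefore exist for all future times from every state~\cite{Filippov}, which gives (C1). Condition (C2) is clear, and (C3) holds because $\sgn\theta$ is a non-zero constant on each cell.

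Almost everywhere, $-u\dot\theta=U\frac{d}{dt}|\theta|$. Thus~\eqref{eq:energy} gives $W\ge0$. During an unending rest at $X$, it also shows that $\theta$ and $\dot\theta$ are bounded and that $\dot\theta\in L^2$. Since $\ddot\theta$ is then bounded, $\dot\theta\to0$. Where $\theta\ne0$, \eqref{eq:motor} gives
\[
M\ddot\theta\,\sgn\theta\le-(U-K_fL)+o(1)\qquad(t\to\infty).
\]
Suppose that $|\theta(t_n)|$ stays away from zero along some $t_n\to\infty$. Then $\theta$ keeps its sign on $[t_n,t_n+1]$ for large $n$, and the change of $\dot\theta$ on that interval stays away from zero. This contradicts $\dot\theta\to0$. Hence $\theta\to0$ and $F\to K_fX$, and the error is $(k-K_f)L$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:allfriction}]
By Theorem~\ref{thm:nofriction}, $c>0$. Put
\[
g=(k-K_f)/2,\qquad \kappa=K_f+g,\qquad \ell=4c/g.
\]
If $\ell>\Delta$, then $c>(k-K_f)\Delta/8$, which implies~\eqref{eq:allfriction}. Assume that $\ell\le\Delta$. Let $L$ be large, and a multiple of the end-effector step if that encoder is present. Then $\Lambda=gL-E-c>0$, and each $X_\lambda$ lies in an interval $J\subset[-L,L]$ of length $\ell$ that satisfies condition (a) of Lemma~\ref{lem:blind}. Since $(\kappa-K_0)\ell>4c$, condition (b) or (c) must fail for every $\lambda\in(-\Lambda,\Lambda)$.

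By Lemma~\ref{lem:pin}, the quantities
\[
-K_f\theta_\lambda=gX_\lambda+\lambda,\qquad K_fd_\lambda=\kappa X_\lambda+\lambda
\]
increase at least as fast as $\lambda$. The values of $\lambda$ for which one given motor edge violates (b) thus lie in an interval of length $2(c+\mu K_f\ell)$. For one deflection edge, the corresponding length is $2(c+(1-\mu)K_f\ell)$.

Both quantities have modulus at most $kL$. Hence at most $2kL/(K_f\Delta)+O(1)$ edges of each kind are involved, as $L\to\infty$. The intervals cover $(-\Lambda,\Lambda)$, so
\[
2(gL-E-c)\le\Big(\frac{2kL}{K_f\Delta}+O(1)\Big)(4c+2K_f\ell).
\]
Divide by $2L$ and let $L\to\infty$. Since $g+2K_f\le2k$,
\[
g\le\frac{4ck\,(g+2K_f)}{K_f\Delta\,g}\le\frac{8ck^2}{K_f\Delta\,g},
\]
which is~\eqref{eq:allfriction}.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
If~\eqref{eq:single} fails, there is $\kappa>K_0+4c/\Delta$ with $\Lambda>0$. Take $\lambda=0$, and let $J\subset[-L,L]$ be an interval between consecutive edges that contains $X_\lambda$. Conditions (b) and (c) of Lemma~\ref{lem:blind} are void. The lemma gives $(\kappa-K_0)\Delta\le4c$, a contradiction.
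\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:quarter}]
Let $t_1<\dots<t_N$ be the jump times of $z$ in $(0,T)$, and put $t_0=0$. After $t_i$ and before the next jump, $z=x(t_i)$. The distance $r=|x-z|$ goes from $0$ to $\Delta$ on each interval $(t_{i-1},t_i)$, and from $0$ to some $R\le\Delta$ on $(t_N,T)$. Thus $N$ is finite, and
\begin{equation}\label{eq:length}
N\Delta+R\le\|\dot x\|_1.
\end{equation}
The jump times are ignored in the integrals below.

Let $p(t)=\int_{t-\tau}^t|\dot x|$. Call $t$ \emph{fast} if $p(t)\ge\eta$, and \emph{slow} otherwise. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fast}
\int_0^Tp\,|\dot x|\le\tau\|\dot x\|_2^2,\qquad
\int_{\rm fast}|\dot x|\le\frac\tau\eta\|\dot x\|_2^2.
\end{equation}
Let the subscript $a$ denote evaluation at $t-a(t)$. Then
\[
\int_0^T(\tilde x_a-x)\dot x+\frac\Delta4\|\dot x\|_1=S_1+S_2+S_3,
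\]
where
\begin{gather*}
S_1=\int_0^T(z-x)\dot x=-\tfrac12(N\Delta^2+R^2),\\
S_2=\frac\Delta4\int_0^T(\sigma_a\dot x+|\dot x|),\qquad
S_3=\int_0^T(z_a-z)\dot x.
\end{gather*}

The integrand of $S_2$ is non-negative. At a slow time $t$ with $r(t)\ge\eta$, the motion does not visit $z(t)$ during $[t-\tau,t]$. Hence $z$ and $\sigma$ are constant on that window, and the integrand equals $2(\dot r)_+$, where $y_+=\max\{y,0\}$. Integrating the derivative of $(r-\eta)_+$ between jumps shows that
\[
\int_{\{r\ge\eta\}}(\dot r)_+\ge N(\Delta-\eta)+(R-\eta)_+.
\]
Therefore
\[
S_2\ge\frac\Delta2\Big(N(\Delta-\eta)+(R-\eta)_+-\int_{\rm fast}|\dot x|\Big).
\]
Using $\Delta(R-\eta)_+\ge R(R-\eta)$, together with~\eqref{eq:length} and~\eqref{eq:fast}, we obtain
\begin{equation}\label{eq:S12}
S_1+S_2\ge-\frac\eta2\|\dot x\|_1-\frac{\Delta\tau}{2\eta}\|\dot x\|_2^2.
\end{equation}

For $S_3$, suppose that $z_a\ne z$ at time $t$. The latest jump time $t_i$ then lies in $[t-\tau,t]$, and
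\[
|z-z_a|\le|x(t_i)-x_a|+|x_a-z_a|\le p+\Delta.
\]
At a fast time, this is at most $(1+\Delta/\eta)p$. At a slow time, it is less than $2\Delta$, so $|z-z_a|=\Delta$. Moreover, the distance travelled since $t_i$ is then less than $\eta$. The integral of $|\dot x|$ over all such slow times is thus at most $N\eta$. It follows that
\begin{equation}\label{eq:S3}
S_3\ge-\eta\|\dot x\|_1-\Big(1+\frac\Delta\eta\Big)\tau\|\dot x\|_2^2.
\end{equation}
Adding~\eqref{eq:S12} and~\eqref{eq:S3} proves~\eqref{eq:qlemma}.

Finally, $H\tilde x(t)$ is the average of $\tilde x(t-a)$ over constant delays $a>0$ with density $e^{-a/\tau}/\tau$. Apply~\eqref{eq:qlemma} to each delay, with $a$ in place of $\tau$, and average. The mean delay is $\tau$, which gives the last claim.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:design}]
By~\eqref{eq:tf}, \eqref{eq:controller}, and $x_e-Hx_e=\tau H\dot x_e$,
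\[
F=F^0+\gamma H\tilde x-kx_e+k\tau H\dot x_e.
\]
Apply~\eqref{eq:open} to the first term, Lemma~\ref{lem:quarter} to the second, and $\|H\dot x_e\|_2\le\|\dot x_e\|_2$ to the last. With~\eqref{eq:conditions}, this gives
\[
W\ge\frac k2x^2-k\!\int_0^t\!x_e\dot x+\frac{k^2\tau^2}{4b_v}\|\dot x\|_2^2-k\tau\|\dot x\|_2\|\dot x_e\|_2.
\]
At the second port, \eqref{eq:coupler} implies
\[
\big(k(\hat x-x_e)-F_e\big)\dot x_e=\frac{k\Delta}{2}|\dot x_e|+b_v\dot x_e^2.
\]
Since $|\hat x-x|\le\Delta/2$,
\[
-\int_0^tF_e\dot x_e\ge\frac k2x_e^2-k\!\int_0^t\!x\dot x_e+b_v\|\dot x_e\|_2^2.
\]
Add the two estimates. The mixed integrals sum to $-kxx_e$, and the norm terms form a perfect square. This proves~\eqref{eq:twoport}.

If $x$ and $x_e$ are eventually constant, so is $\tilde x$, and $F\to k(x-x_e)+\gamma(\tilde x-x)$. Here $\gamma|\tilde x-x|\le3\gamma\Delta/4\le3c$. Also, $\dot x_e=0$ in~\eqref{eq:coupler} gives $|F_e-k(\hat x-x_e)|\le k\Delta/2$, which yields the bound on $F_e$.
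\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:exact}]
Letting $L\to\infty$ in~\eqref{eq:single} shows that $k\le k^*$. By~\eqref{eq:open}, the command $u=0$ passively renders $K_0$, which settles the case $c=0$. If $K_0\le k<k^*$, then~\eqref{eq:conditions} holds on choosing first $\eta$ and then $\tau$ small enough. The input $F_e=k\hat x$ keeps $x_e\equiv0$. The command~\eqref{eq:controller} is then a stable proper filter of $\tilde x$, so the controller is admissible. By Theorem~\ref{thm:design}, it passively renders $k$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:rigid}]
(a) The three lemmas of Section~\ref{sec:limits} carry over with $K_0=0$. Boundedness of $F$ makes $V$ Lipschitz. Consider a history that ends at a sampling instant, and let $F$ be the value held from that instant. If $T(h)<T_s$, the force is constant during the move, so~\eqref{eq:short} holds with $A_1=0$.

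Prolong each history of a minimizing sequence by a rest up to a sampling instant. Every value of $F_n$ is then held from a sampling instant of the final rest. The proof of Lemma~\ref{lem:pin} uses~\eqref{eq:short} only for small $h$, so it applies. In Lemma~\ref{lem:blind}, a move between consecutive edges changes no reading, so $\delta F=0$, and the estimates for $\theta$ and $d$ are not needed. The proof of Theorem~\ref{thm:single} now gives $E\ge(k-4c/\Delta)L-c$. Let $L\to\infty$.

(b) Fix a final time $t$. Replace $x$ by its piecewise linear interpolant at the sampling instants and at $t$. This preserves the samples and $\int_0^tF\dot x$, and does not increase $\|\dot x\|_1$ or $\|\dot x\|_2$. It therefore suffices to bound $W(t)$ for the interpolant.

The interpolant is monotone between samples, so its edge variable satisfies $z(jT_s)=z_j$. Thus $F$ equals $k\tilde x$ delayed by at most $T_s$. Lemma~\ref{lem:quarter} with $\tau=T_s$ gives $W(t)\ge kx(t)^2/2$. At rest, the force error is at most $3k\Delta/4$.
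\end{IEEEproof}

\end{document}
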